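# Blind Deconvolution and Phase Retrieval of Spread Signals on Random Supports using Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of two vectors of length $L$ from their circular convolution. Their supports are known and were drawn independently at random, with expected sizes $K$ and $N$. Ahmed, Recht and Romberg found experimentally that nuclear norm minimization solves this problem, but their theory needs a Gaussian subspace.

We prove that, with high probability, the program recovers *every* pair of spread vectors on these supports. Spread means that no entry exceeds a fixed multiple of the root mean square entry. It suffices that $K$ and $N$ lie between $\log^C L$ and $L/\log^C L$. If $K=N\ge\sqrt L$, then $L\gtrsim N\log^7L$ suffices. The coefficients may depend on the supports, nothing is assumed about their spectra, and arbitrary noise is amplified by $O(\log^3L)$.

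For $K=N\ge\sqrt L$ we prove three more results. A related semidefinite program reaches any fixed accuracy with $L=O(N)$. When $L$ is a power of two, exact recovery of all spread pairs by any method requires $L\gtrsim N\log L/\log\log L$. Finally, if $L\gtrsim N\log^7L$, PhaseLift recovers every spread vector on one known random support from its Fourier magnitudes, without masks.

## 1 Introduction

We observe the circular convolution $y=w*x$ of two vectors indexed by $\mathbb Z_L$, and want to recover both up to a scalar. Ahmed, Recht and Romberg [1] showed that a convex program can do this when the vectors lie in known subspaces whose dimensions are nearly proportional to $L$. In their theorem, one subspace is spanned by independent Gaussian vectors, and the other signal must have a fairly flat spectrum.

A more basic kind of prior knowledge is a support constraint: $w$ vanishes outside $S$, and $x$ outside $T$. Figure 4(a) of [1] shows that the program works about as well for random supports as for Gaussian subspaces. The proof in [1] does not apply there, because it needs independent Fourier measurements. With random supports, every measurement is a function of the same $K+N$ positions.

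We prove a guarantee for this model that is uniform over the signals. The supports are drawn once, and an adversary may then choose the coefficients, provided that no entry is much larger than the typical one.

### 1.1 Notations

Put $e_s(\ell)=\exp(-2\pi i s\ell/L)$ and $\hat a=\sum_s a(s)e_s$. For functions of the frequency $\ell$, write $\int f=L^{-1}\sum_\ell f(\ell)$, with the corresponding norms $\|f\|_{L^p}$, and put $\check f(s)=\int f\,\overline{e_s}$. Then $\|\hat a\|_{L^2}=\|a\|_2$ and $\widehat{w*x}=\hat w\hat x$.

The inner product is $\langle a,b\rangle=b^*a$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\mathbb B(S)$ for the set of complex vectors supported on $S$ with $\|a\|_2\le1$. To *restrict* a vector to $U$ is to set its other entries to zero. A *random set of density* $\epsilon$ contains each point of $\mathbb Z_L$ independently with probability $\epsilon$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

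### 1.2 Matrix observations and convex relaxation

For a matrix $X$ indexed by $S\times T$, let
$$\mathcal A(X)=\sum_{s\in S,\,t\in T}X_{st}\,e_{s+t}.$$
Then $\mathcal A(ab^\top)=\hat a\hat b$, so $\hat y=\mathcal A(wx^\top)$. The program of [1] is
$$\min\|X\|_*\quad\text{subject to}\quad\|\mathcal A(X)-\hat y\|_{L^2}\le\sigma, \tag{1}$$
with $\sigma=0$ for exact data. The linear system is underdetermined once $|S||T|>L$.

### 1.3 Main results

Let $S$ and $T$ be independent random sets of densities $K/L$ and $N/L$, with $L\ge3$. For $\mu\ge1$, nonzero vectors $w$ on $S$ and $x$ on $T$ are *$\mu$-spread* if
$$\|w\|_\infty\le\frac{\mu}{\sqrt K}\|w\|_2,\qquad \|x\|_\infty\le\frac{\mu}{\sqrt N}\|x\|_2 .$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume one of the conditions*

*(a) $K=N\ge\sqrt L$ and $L\ge CN(\mu^2\log^7L+\mu^{101})$;*

*(b) $R\le K,N\le L/R$, where $R=C(\mu\log L)^C$.*

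*Then, with probability at least $1-L^{-5}$, all $\mu$-spread $w,x$ and all $X$ with $\|X\|_*\le\|wx^\top\|_*$ satisfy*
$$\|X-wx^\top\|_*\le C\log^3L\;\|\mathcal A(X-wx^\top)\|_{L^1}. \tag{2}$$
*In particular, $wx^\top$ is the unique solution of (1) for exact data. If $\|y-w*x\|_2\le\sigma$, every solution of (1) is within $2C\sigma\log^3L$ of $wx^\top$ in nuclear norm.*

For integers $K,N$, conditioning on $|S|=K$ and $|T|=N$ gives the same result for uniformly chosen supports of those sizes, with failure probability $O(L^{-3})$.

The theorem covers all sign patterns at once. This includes the indicator vectors of $S$ and $T$, whose spectra are as peaked as possible.

It also bears on the question, raised in [1, Section 3], of a restricted isometry property for $\mathcal A$. The usual $L^2$ property fails when $KN\gg L$, as the zero frequency of those indicators shows. However, $\|\mathcal A(\Delta)\|_{L^1}\le\|\Delta\|_*$ always holds. So (2) gives an $L^1$ version, with distortion $O(\log^3L)$, on differences of spread rank-one matrices.

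Some spreading is necessary. Suppose $w$ lives on $S\cap(S-1)$ and $x$ on $T\cap(T+1)$. Shifting them in opposite directions then preserves both the support constraints and the convolution. A nearly logarithmic amount of oversampling is necessary too.

**Proposition 1.** *Let $L$ be a power of two, let $K=N$, and suppose $2\le L/N\le\log L/(8\log\log L)$. With probability tending to one as $L\to\infty$, there are $3$-spread $w,w',x$ such that $w*x=w'*x$ and $w'$ is not a multiple of $w$.*

For approximate recovery the logarithms disappear. We use the semidefinite form of (1), with bounds on the diagonal in place of the trace objective. This is the max-norm constraint of [2].

**Theorem 2.** *Let $K=N$ and $\sqrt L\le N\le L/C$. With probability at least $1-L^{-5}$, the following holds for all $\mu$-spread unit vectors $w,x$. The system*
$$\mathcal A(X)=\hat w\hat x,\qquad \begin{pmatrix}W_1&X\\X^*&W_2\end{pmatrix}\succeq0,\qquad \operatorname{diag}W_1,\ \operatorname{diag}W_2\le\frac{\mu^2}{N} \tag{3}$$
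*is feasible, and every solution obeys $\|X-wx^\top\|_F\le C\mu^2(N/L)^{1/202}$.*

The constants are not optimized, and the exponent in Theorem 1(b) is very large. We do not explain the numerical location of the transition in [1], and we do not treat the experiment there in which one support is an interval.

### 1.4 Relationship to phase retrieval

The same analysis applies to the power spectrum of a single vector. For $X$ indexed by $T\times T$, let $\mathcal B(X)=\sum_{s,t}X_{st}e_{s-t}$, so that $\mathcal B(xx^*)=|\hat x|^2$.

**Theorem 3.** *Let $N\ge\sqrt L$ and $L\ge CN(\mu^2\log^7L+\mu^{101})$. With probability at least $1-L^{-5}$, every $\mu$-spread $x$ on $T$ and every $X\succeq0$ satisfy*
$$\|X-xx^*\|_*\le C\log^3L\;\big\|\mathcal B(X)-|\hat x|^2\big\|_{L^1}.$$

Thus the PhaseLift feasibility program [3, 4] stably recovers $x$, up to a global phase, from its support and one unmasked diffraction pattern.

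### 1.5 Other related work

The closest result is [1]. It treats a fixed pair of signals and needs $L\gtrsim\max(\mu_{\max}^2K,\mu_h^2N)\log^3L$, where $\mu_{\max}$ and $\mu_h$ measure concentration in frequency. Later convex and nonconvex analyses keep a Gaussian subspace and a flatness parameter [5, 6, 7], or use random sign modulation [8].

The noise bound in [1] has a factor $\sqrt{\min(K,N)}$. Krahmer and Stöger [9] showed that polynomial noise amplification does occur in that model. Sharp identifiability results [10] concern generic subspaces, while coordinate subspaces are known to have ambiguities [11]. We know of no earlier guarantee for (1) on two random supports of nearly linear size.

In Fourier phase retrieval, PhaseLift has been analyzed with random masks [12], most recently with $O(\log L)$ masks for a fixed signal [13]. Without masks, the algorithm of [14] handles random supports of size up to $L^{1/2-\varepsilon}$. It also finds the support, which we do not attempt.

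Our methods come from the study of random sets of characters. Balancing entropy against the probability of meeting a level set goes back to Bourgain [15]. Lemma 1 is a variant of the known upper bounds for partial Fourier matrices, and is proved as they are, by Maurey's sampling argument [16, 17]. The random submatrix estimates follow ideas of [18, 19]. Subgroup obstructions like Proposition 1 are familiar from [16].

The main new step is the repeated thinning of four vectors in Lemmas 2 and 3. It controls a four-linear form although there are only as many random positions as free coefficients.

## 2 Proof of main theorems

Throughout, $R$ exceeds a large absolute constant and $R\le K,N\le L/R$. In Theorems 1(a), 2 and 3 we take $R=L/N$.

For a threshold $\tau\ge1$, the *clipped spectrum* of $a$ is
$$\tilde a=\hat a\,\min(1,\tau/|\hat a|).$$
The map $a\mapsto\tilde a$ is $1$-Lipschitz from $\ell_2$ to $L^2$.

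### 2.1 Theorem 1: A sufficient condition

We will show that, for some $\tau\le C\log^{3/2}L$ and $\eta\le1/8$,
$$\Big|\int\hat a\,\hat b\;\overline{\tilde h\,\tilde v}-\langle a,h\rangle\langle b,v\rangle\Big|\le\eta \tag{4}$$
for all $a,h\in\mathbb B(S)$ and $b,v\in\mathbb B(T)$ such that $\|h\|_\infty\le\mu/\sqrt K$ or $\|v\|_\infty\le\mu/\sqrt N$. In other words, $\tilde h\tilde v$ is a bounded approximate dual certificate for $hv^\top$.

To deduce (2), normalize $w$ and $x$ to unit length and put $\Delta=X-wx^\top$. Apply (4) with $h=w$ to each term of a singular value decomposition of $\Delta$, and maximize over $v$. Then do the same with $v=x$. This gives
$$\max\big(\|w^*\Delta\|_2,\ \|\Delta\bar x\|_2\big)\le\tau^2\|\mathcal A(\Delta)\|_{L^1}+\eta\|\Delta\|_* .$$
Let $\Delta_\perp=(I-ww^*)\Delta(I-\bar xx^\top)$. Then $\|\Delta-\Delta_\perp\|_*\le\|w^*\Delta\|_2+\|\Delta\bar x\|_2$, and
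$$1\ge\|X\|_*\ge1+\|\Delta_\perp\|_*-\|\Delta-\Delta_\perp\|_* .$$
Hence
$$\|\Delta\|_*\le2\|\Delta-\Delta_\perp\|_*\le4\tau^2\|\mathcal A(\Delta)\|_{L^1}+4\eta\|\Delta\|_*,$$
which proves (2). The statements about (1) follow because $wx^\top$ is feasible and $\|\mathcal A(\Delta)\|_{L^1}\le2\sigma$.

### 2.2 Key lemmas

For $R\le D\le L$ and suitable absolute constants $C_1,C_2$, set
$$\tau_D=C_1\log^{3/2}D,\qquad \delta_D=C_2\sqrt{(\log D)/R}.$$

**Lemma 1 (Clipping loses little energy).** *Let $S$ be a random set of density at most $1/R$. With probability at least $1-L^{-10}$, every $a\in\mathbb B(S)$ with $\|a\|_\infty\le D/\sqrt L$ satisfies*
$$\big\|\hat a\,\mathbf 1\{|\hat a|>\tau_D/2\}\big\|_{L^2}\le\delta_D .$$

For $D=L$ this covers all of $\mathbb B(S)$. The other two lemmas concern the form
$$\Lambda_\tau(a_1,a_2,a_3,a_4)=\int\tilde a_1\,\overline{\tilde a_2}\,\tilde a_3\,\overline{\tilde a_4},\qquad a_i\in\mathbb B(S_i),$$
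where $S_1,\dots,S_4$ are *independent* random sets.

**Lemma 2 (Equal densities).** *Let each $S_i$ have density $N/L=1/R$, and let $1\le\mu\le\sqrt R$. With probability at least $1-L^{-9}$, the following hold whenever $\|a_2\|_\infty\le\mu/\sqrt N$.*

*(i) $|\Lambda_{\tau_L}|\le C\mu\,(R^{-1/101}+R^{-1/2}\log^{7/2}L)$.*

*(ii) If also $\|a_i\|_\infty\le\sqrt{R/N}$ for all $i$, then $|\Lambda_{\tau_R}|\le C\mu R^{-1/101}$.*

**Lemma 3 (Unequal densities).** *Let $S_1,S_2$ have density $K/L$ and $S_3,S_4$ density $N/L$. Put $Q=R^{1/100000}$ and assume $\mu,\log L\le Q$. With probability at least $1-L^{-9}$, we have $|\Lambda_{\tau_L}|\le CQ^{-1}\log^4L$ whenever $\|a_2\|_\infty\le\mu/\sqrt K$.*

We use two elementary facts about vectors in the unit ball.

**(F1)** A product of three clipped spectra has $L^2$ norm at most $\tau^2$. So changing one factor of $\Lambda_\tau$ by $f$ changes its value by at most $\tau^2\|f\|_{L^2}$. In particular, $\Lambda_\tau$ is $\tau^2$-Lipschitz in each argument, and $|\Lambda_\tau|\le\tau^2\|a_2\|_2$.

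**(F2)** If clipping changes each of $\hat a,\hat b$ by at most $\delta$ in $L^2$, then it changes $\hat a\hat b$ and $\hat a\overline{\hat b}$ by at most $2\delta$ in $L^1$.

### 2.3 Verifying the certificate by decoupling

Colour each point of a random set of density $\epsilon\le1/4$ independently and uniformly with one of $j\in\{2,4\}$ colours. A point of $\mathbb Z_L$ receives colour $i$ with probability $\epsilon/j\le\epsilon(1-\epsilon)^{j-1}$. The right side is the probability of belonging to only the $i$th of $j$ independent random sets of density $\epsilon$. So the colour classes can be coupled to lie inside such independent sets, and Lemmas 2 and 3 apply to them.

By Markov's inequality, with probability at least $1-L^{-7}$ over the uncoloured sets, the relevant lemma fails for at most a fraction $L^{-2}$ of the colourings. Write $\mathbb E'$ for the average over colourings. On this event, $\mathbb E'\sup|\Lambda_\tau|$ is at most the bound in the lemma plus $\tau^2L^{-2}$.

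Now take $\tau=\tau_L$ and $\delta=\delta_L$, and assume the conclusion of Lemma 1 for $S$ and $T$. Colour $S$ with $1,2$ and $T$ with $3,4$. Let $a^{(i)}$ be the restriction of $a$ to colour $i$. Put
$$P=\tilde a\,\overline{\tilde h}-\langle a,h\rangle,\qquad P'=\tilde b\,\overline{\tilde v}-\langle b,v\rangle .$$
By (F2), both $|\int P|$ and $|\int P'|$ are at most $2\delta$, and
$$\int\hat a\,\hat b\;\overline{\tilde h\,\tilde v}=\langle a,h\rangle\langle b,v\rangle+\int PP'+O(\tau^2\delta).$$
Since $|e_s|=1$, at every frequency we have
$$\hat a\,\overline{\hat h}-\langle a,h\rangle=4\,\mathbb E'\big[\hat a^{(1)}\,\overline{\hat h^{(2)}}\big].$$
Thus $P$ is within $10\delta$ in $L^1$ of $4\,\mathbb E'[\tilde a^{(1)}\overline{\tilde h^{(2)}}]$, and both functions are bounded by $4\tau^2$. The same holds for $P'$. Therefore
$$\int\hat a\,\hat b\;\overline{\tilde h\,\tilde v}-\langle a,h\rangle\langle b,v\rangle=16\,\mathbb E'\Lambda_\tau(a^{(1)},h^{(2)},b^{(3)},v^{(4)})+O(\tau^2\delta). \tag{5}$$

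Suppose $\|h\|_\infty\le\mu/\sqrt K$. The right side of (5) has modulus at most $1/8$, by Lemma 2(i) under condition (a) and by Lemma 3 under condition (b). Exchanging $S$ and $T$ covers the case $\|v\|_\infty\le\mu/\sqrt N$. This proves (4) and Theorem 1. ∎

### 2.4 Theorem 2: Linear sample size

The matrix $wx^\top$ is feasible, with $W_1=ww^*$ and $W_2=\bar xx^\top$. Except with probability $2e^{-N/3}$, we have $|S|,|T|\le2N$. Let $\mathcal C$ be the set of matrices $ab^\top$ on $S\times T$ with $\|a\|_\infty,\|b\|_\infty\le(2N)^{-1/2}$.

These vectors and their restrictions are covered by Lemma 1 with $D=R$. So (5) holds for them with $\tau=\tau_R$ and $\delta=\delta_R$. Lemma 2(ii) then gives (4) with $\eta=CR^{-1/101}$ for all four vectors in these cubes.

Grothendieck's inequality [20] says that a matrix of inner products of vectors of norm at most one lies in twice the convex hull of the matrices $ab^\top$ with $\|a\|_\infty,\|b\|_\infty\le1$. Hence a solution of (3) lies in $4\mu^2\operatorname{conv}\mathcal C$, and $\Delta=X-wx^\top$ lies in $6\mu^2\operatorname{conv}\mathcal C$.

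Expand both copies of $\Delta$ in $\|\Delta\|_F^2$ and apply (4) to each term. The integrals sum to zero because $\mathcal A(\Delta)=0$. So $\|\Delta\|_F^2\le36\mu^4\eta$. ∎

### 2.5 Theorem 3: Phase retrieval

Let $\tau=\tau_L$, $\delta=\delta_L$ and $\|x\|_2=1$. Assume the conclusion of Lemma 1 for $T$, and the colouring bound of Section 2.3 with four colours. Assume also that
$$M:=\max_d|T\cap(d-T)|\le C(N/R)\log L .$$
This holds with probability at least $1-L^{-10}$ by Chernoff's bound, since for each $d$ the pairs $\{s,d-s\}$ are disjoint and at most two are singletons.

We claim that, for all $a,b,v\in\mathbb B(T)$,
$$\Big|\int\hat a\,\overline{\hat b}\;\overline{\tilde x}\,\tilde v-\langle a,x\rangle\langle v,b\rangle-\langle a,b\rangle\langle v,x\rangle\Big|\le\frac16 . \tag{6}$$

Let $\Omega$ be the set of frequencies where all four spectra have modulus at most $\tau/2$. By Lemma 1, $\Omega^c$ has measure at most $16\delta^2/\tau^2$, and each spectrum has squared $L^2$ norm at most $5\delta^2$ on $\Omega^c$. So the integral in (6) equals
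$$\int_\Omega\hat a\,\overline{\hat x}\,\hat v\,\overline{\hat b}+O(\tau^2\delta^2).$$
Expand this integrand as a sum over $(s_1,s_2,s_3,s_4)\in T^4$. Write it as $G+G'$, where $G$ contains the terms with four distinct indices.

*Distinct indices.* We have
$$G=256\,\mathbb E'\big[\hat a^{(1)}\overline{\hat x^{(2)}}\,\hat v^{(3)}\overline{\hat b^{(4)}}\big].$$
By Hoeffding's inequality, for all but a fraction $L^{-10}$ of the colourings, $|\hat a^{(1)}-\hat a/4|\le\tau/2$ at every frequency, and likewise for the other three vectors. For those colourings, clipping does nothing on $\Omega$. For the others, the clipped and unclipped products are at most $L^2$. Thus
$$\int_\Omega G=256\,\mathbb E'\Lambda_\tau(a^{(1)},x^{(2)},v^{(3)},b^{(4)})+O(\tau^2\delta^2+L^{-8}),$$
and Lemma 2(i) bounds the main term.

*Repeated indices.* By inclusion–exclusion, $G'$ is a fixed linear combination of products indexed by partitions of the four positions that have a block of size at least two. Such a block contributes a factor of modulus at most one, by Cauchy–Schwarz. At most two of the four spectra remain as separate factors. Hence $\int_{\Omega^c}|G'|=O(\delta^2)$.

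Next, $\int G'$ is the sum of $a(s_1)\overline{x(s_2)}v(s_3)\overline{b(s_4)}$ over the solutions of $s_1+s_3=s_2+s_4$ with a repeated index. Those with $\{s_1,s_3\}=\{s_2,s_4\}$ give the two main terms of (6), up to $\|x\|_\infty$. The others have $s_1=s_3$ or $s_2=s_4$. Their contributions are at most, respectively,
$$\sum_s|a(s)v(s)|\sum_{s_2+s_4=2s}|x(s_2)b(s_4)|\le\|x\|_\infty\sqrt M,$$
$$\|x\|_\infty\Big(M\sum_s\sum_{s_1+s_3=2s}|a(s_1)v(s_3)|^2\Big)^{1/2}\le\|x\|_\infty\sqrt{2M}.$$
All errors are $O(\mu R^{-1/101}+\mu R^{-1/2}\log^{7/2}L)$, which proves (6).

Put $\Delta=X-xx^*$, and note that $\operatorname{tr}\Delta=\int\mathcal B(\Delta)$. Applying (6) to a singular value decomposition gives
$$\|x^*\Delta\|_2\le2\tau^2\|\mathcal B(\Delta)\|_{L^1}+\|\Delta\|_*/6 .$$
The compression of $\Delta$ to $x^\perp$ is positive semidefinite, with trace $\operatorname{tr}\Delta-x^*\Delta x$. So $\|\Delta\|_*\le3\|x^*\Delta\|_2+|\operatorname{tr}\Delta|$. These two inequalities prove the theorem. ∎

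### 2.6 Proposition 1: The obstruction

Here let $R=L/N$ have any value allowed by the proposition. Choose a subgroup $H$ of order $j\in[2R,4R)$. Each of its $L/j$ cosets lies in $S$, independently, with probability $R^{-j}\ge L^{-1/2}$. So with probability tending to one, some coset $H'$ lies in $S$, and $|S|\ge N/2$.

Each coset contains at least two points of $T$ with probability at least $1/2$. With probability tending to one, at least $L/(3j)\ge N/12$ cosets do. Let $x$ equal $+1$ and $-1$ at two points of $T$ in each such coset, and zero elsewhere. Then $x$ is $3$-spread and $\mathbf 1_{H'}*x=0$. Take $w=\mathbf 1_S$ and $w'=\mathbf 1_S-2\cdot\mathbf 1_{H'}$. ∎

## 3 Concentration inequalities

In this section $S$ is a random set of density $\epsilon$. Our main tool says that a typical bound holds with very high probability once a few points are deleted.

**Proposition 2 (Talagrand).** *Let $F$ be a nonnegative, monotone, subadditive set function. Let $q\ge2$ be an integer, and suppose $\mathbb P\{F(S)>t\}\le1/q$. Then, for $k>0$, with probability at least $1-4q^{-k}$ there is a set $U$ with $|U|\le k$ and $F(S\setminus U)\le qt$.*

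*Proof.* For an event $E$ in a product space, let $d(z)$ be the minimum, over $z^1,\dots,z^q\in E$, of the number of coordinates $i$ with $z_i\notin\{z_i^1,\dots,z_i^q\}$. Theorem 3.1.1 of [21] gives $\mathbb P\{d\ge k\}\le q^{-k}\,\mathbb P(E)^{-q}$.

Take $E=\{F\le t\}$, so that $\mathbb P(E)^{-q}\le4$. If $d(S)<k$, then $q$ members of $E$ cover all but at most $k$ points of $S$. ∎

**Proposition 3 (Matrix Chernoff [22]).** *Let $Z_i$ be independent positive semidefinite $m\times m$ matrices with $\|Z_i\|\le B$ and $\|\sum\mathbb EZ_i\|\le B$. Then $\mathbb P\{\|\sum Z_i\|\ge uB\}\le m(e/u)^u$ for $u\ge e$.*

We also use three standard bounds. First, for a fixed set $W$ and an integer $k\ge1$,
$$\mathbb P\{|S\cap W|\ge k\}\le(e\epsilon|W|/k)^k. \tag{7}$$
Second, for $1\le k\le m$ and $Q\ge1$, any set of $k$-sparse vectors in the unit ball of $\mathbb C^m$ contains a $1/Q$-net of size at most
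$$(9eQ^2m/k)^k. \tag{8}$$
Third, for bounded $\mathcal Z\subset\mathbb R^L$ and independent random signs $\varepsilon_s$, symmetrization and contraction [23] give
$$\mathbb E\sup_{z\in\mathcal Z}\sum_{s\in S}|z_s|\le\epsilon\sup_{z\in\mathcal Z}\|z\|_1+4\,\mathbb E\sup_{z\in\mathcal Z}\Big|\sum_{s\in S}\varepsilon_sz_s\Big|. \tag{9}$$

## 4 Proof of key lemmas

The proofs of Lemmas 2 and 3 use Lemmas 4 and 5, which are proved in Section 5.

### 4.1 Proof of Lemma 1

Put $\theta=\sqrt{e^3/R}$, $\rho=\theta/(C_3\log D)$ and $k_0=L/D^3$, where $C_3$ is a large constant. Let
$$\Psi=\{\psi:\|\psi\|_{L^2}\le1,\ \|\psi\|_{L^1}\le\rho\}.$$
We claim that, with probability at least $1-L^{-10}$, for all $\psi\in\Psi$ and all integers $k\in[k_0,L]$,
$$\#\{s\in S:|\check\psi(s)|>3\theta/\sqrt k\}\le3k. \tag{10}$$
For $k\le\log^2D$ this follows from $\|\check\psi\|_\infty\le\rho$. Fix a larger $k$.

Each $\check\psi$ is in the convex hull of the $4L$ vectors $s\mapsto2\rho\,\omega\,\overline{e_s(\ell)}$, where $\omega\in\{\pm1,\pm i\}$. Sample $m=\lceil C\rho^2k\theta^{-2}\log D\rceil$ of them from this convex combination and average. By Hoeffding's inequality, the error at a given coordinate exceeds $\theta/\sqrt k$ with probability at most $D^{-3}\le k/L$. So some average $z$ is within $\theta/\sqrt k$ of $\check\psi$ outside $k$ coordinates.

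Choose $C_3$ large, and then the lower bound on $R$ large. Then $m\le k/(10\log D)$ and $5eL/m\le D^4$. The number of possible averages is therefore at most $(5eL/m)^m\le e^k$.

For each average $z$ that approximates a member of $\Psi$ in this way, fix one such member $\psi_z$. The set $W_z=\{|\check\psi_z|>\theta/\sqrt k\}$ has at most $k/\theta^2$ points. By (7), $|S\cap W_z|<k$ for every $z$, except with probability $e^ke^{-2k}$. If $z$ also approximates $\check\psi$, then $|\check\psi|\le3\theta/\sqrt k$ outside $W_z$ and $2k$ further points. This gives (10). The failure probabilities sum to at most $L^{-10}$, because $\max(k_0,\log^2D)\ge(\log^2L)/16$.

Now order the entries of $\check\psi$ on $S$ by decreasing modulus. By (10), those after the first $3\lceil k_0\rceil$ have squared norm at most $C\theta^2\log D$. The first $3\lceil k_0\rceil$ contribute to $|\langle a,\check\psi\rangle|$ at most $\sqrt{6k_0}\,\|a\|_\infty\le\sqrt{6/R}$ if $k_0\ge1$, and at most $\sqrt3\rho$ otherwise. For a suitable $C_2$, it follows that
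$$\Big|\int\hat a\,\overline\psi\Big|\le\delta_D\qquad(\psi\in\Psi).$$

Finally, let $E=\{|\hat a|>\tau_D/2\}$ and suppose $\beta=\|\hat a\mathbf 1_E\|_{L^2}>0$. Since $\|\hat a\mathbf 1_E\|_{L^1}\le2\beta^2/\tau_D$, the function
$$\psi=\beta^{-2}\min(\beta,\rho\tau_D/2)\,\hat a\mathbf 1_E$$
belongs to $\Psi$. Hence $\min(\beta,\rho\tau_D/2)\le\delta_D$. Choosing $C_1$ so that $\rho\tau_D/2>\delta_D$ gives $\beta\le\delta_D$. ∎

### 4.2 Proof of Lemma 2

Work on the event that $|S_i|\le2N$ and that Lemma 1 holds for each $S_i$ with both $D=R$ and $D=L$.

Call a vector *diffuse* if its entries have modulus at most $\sqrt{R/N}=R/\sqrt L$. Call it *sparse* if it has at most $N/R$ nonzero entries. The vector $a_2$ is diffuse, and thresholding splits each of the others into a diffuse part and a sparse part. By Lemma 1 and (F1), $\Lambda_{\tau_L}$ is the sum of the resulting eight terms, up to $O(\tau_L^2\delta_L)$.

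**Case 1: at most one argument is sparse.** Let $\Lambda'$ be the form in which the diffuse arguments are clipped at $\tau_R$ and the sparse one is not clipped. It differs from $\Lambda_{\tau_L}$ by $O(\tau_L^2\delta_L)$. It satisfies (F1) with $\tau=\tau_R$, because any three of its factors include two clipped ones.

Put $Q=R^{1/100}$ and $q=\lceil R^{1/3}\rceil$. We run through the levels $k=2N,N,N/2,\dots$ while $k>N/Q^2$. At the start of level $k$, all four arguments are $k$-sparse. We restrict each diffuse argument in turn to at most $k/2$ points.

To treat $a_i$, condition on the other three sets. Take a $1/Q$-net of the $k$-sparse vectors in each of their unit balls. By (8), there are at most $(18eQ^4)^{3k}\le Q^{13k}$ triples of net points. Apply Lemma 4, with $k/2$ deletions, to the corresponding products of three factors, divided by $\tau_R^2$ and conjugated as needed. The failure probability is at most
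$$4Q^{13k}R^{-k/6}\le Q^{-k}.$$

Now perform the following *thinning step*:

1. Move the other three arguments to their nearest net points.
2. Remove the clipping from $a_i$.
3. Restrict $a_i$ to the set given by Lemma 4.
4. Clip it again, and move the other three arguments back.

With $\tau=\tau_R$, $\delta=\delta_R$ and $\epsilon=1/R$, the form changes by at most
$$\tau^2\big(6/Q+2\delta+q\sqrt\epsilon\big)\le C\tau^2/Q. \tag{11}$$

There are $O(\log R)$ steps. Their failure probabilities sum to less than $L^{-10}$, since $k>N/Q^2\ge L^{0.4}$. At the end, $a_2$ has been restricted to at most $N/Q^2$ points, so its norm is at most $\mu/Q$. By (F1), the original value satisfies
$$|\Lambda'|\le C\tau_R^2(\log R+\mu)/Q\le C\mu R^{-1/101}.$$
When no argument is sparse, $\Lambda'=\Lambda_{\tau_R}$, and this proves (ii).

**Case 2: at least two arguments are sparse.** Choose two sparse arguments, and let $a_j$ be the remaining argument other than $a_2$. Condition on all sets except $S_2$. By (8), the pairs of sparse vectors have an $R^{-1/2}$-net, in each argument, of total size at most $R^{CN/R}$.

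Move to a net pair and remove the clipping from $a_2$ and $a_j$. By (F1) and (F2), this costs $O(\tau_L^2\delta_L)$. The resulting expression has modulus $\tau_L^2|\langle Au,a_2\rangle|$, where $u$ is $a_j$ or its conjugate.

Here $A$ is an $L\times|S_j|$ matrix that depends on the net pair. It represents, between orthonormal systems of characters, multiplication by a function of modulus at most one. So $\|A\|\le1$ and $\|A\|_F^2\le2N$. Define
$$F(V)=\sup_{\|u\|_2\le1}\sum_{s\in V}|(Au)(s)| .$$
This function is monotone and subadditive, and $F(V)\le\sqrt{|V|}$. Applying (9) to real and imaginary parts gives
$$\mathbb EF(S_2)\le2\sqrt L/R+C\|A\|_F/\sqrt R\le C\sqrt{N/R}.$$

Use Proposition 2 with $q=2$, $t=2\,\mathbb EF(S_2)$ and $k=C'(N/R)\log L$, where $C'$ is large. Since $N\ge R$, a union bound shows that, with probability at least $1-L^{-10}$, every net pair satisfies
$$F(S_2)\le2t+\sqrt k\le C\sqrt{(N/R)\log L}.$$
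As $|\langle Au,a_2\rangle|\le\mu F(S_2)/\sqrt N$, the term is at most $C\mu R^{-1/2}\log^{7/2}L$. Adding the eight terms proves (i). ∎

### 4.3 Proof of Lemma 3

When $K\ll N$, nets for $a_3$ and $a_4$ are too large to start the preceding argument. We shorten these two vectors with an operator norm bound instead.

Let $\tau=\tau_L$ and $\delta=\delta_L$. Except with probability $O(L^{-10})$, Lemma 1 holds for all four sets, $|S_1|,|S_2|\le2K$, and, by Chernoff's bound,
$$\max_d|S_1\cap(S_2+d)|\le C(K/R)\log L .$$
For $g=\tilde a_1\overline{\tilde a_2}$, Cauchy–Schwarz and (F2) then give
$$\|\check g\|_\infty\le C\mu\sqrt{(\log L)/R}+2\delta\le R^{-1/3}. \tag{12}$$

We run through $k=2K,K,K/2,\dots$ while $k>K/Q^4$. Note that $k\ge\sqrt R$. At the start of level $k$, both $a_1$ and $a_2$ are $k$-sparse. By (8), each ranges over a class with a $1/Q$-net of size at most $Q^{7k}$. We choose the net for $a_2$ inside the class $\|a_2\|_\infty\le\mu/\sqrt K$, so that (12) holds at net points.

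**Step A: restrict $a_3$ and $a_4$ to $k/50$ points.** Condition on $S_1,S_2$. For each net pair, the matrix
$$A_{st}=\tau^{-2}\int g\,e_s\overline{e_t}$$
has norm at most one and entries of modulus at most $\xi=R^{-1/3}$.

Apply Lemma 5 to $A$ and to its transpose, with $q=\lceil R^{1/4}\rceil$ and with $\lceil k/200\rceil$ in place of $k$. The total failure probability is at most $18Q^{14k}R^{-k/800}\le Q^{-k}$. For each net pair we obtain sets $U_3,U_4$ of size at most $k/50$ such that
$$\|A_{S_3\setminus U_3,\,S_4}\|,\ \|A_{S_3,\,S_4\setminus U_4}\|\le CR^{-1/12}\log L\le1/Q .$$

Move $a_1,a_2$ to their net points and remove the clipping from $a_3,a_4$. Restrict the latter to $U_3,U_4$, clip again, and move $a_1,a_2$ back. By (F1) and (F2), $\Lambda_\tau$ changes by $O(\tau^2/Q)$.

**Step B: restrict $a_1$ and $a_2$ to $k/2$ points.** Condition on $S_2$. Take the net for $a_2$. For $a_3$ and $a_4$, take a $1/Q$-net of all $(k/50)$-sparse vectors in the unit ball of $\mathbb C^L$. By (8), the number of triples is at most
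$$Q^{7k}(Q^7L/K)^{k/25}\le(L/K)^{k/20}.$$

Apply Lemma 4 to $S_1$, with $q=\lceil(L/K)^{1/4}\rceil$ and $k/2$ deletions. The failure probability is at most $4(L/K)^{k/20-k/8}\le Q^{-k}$, and $q\sqrt{K/L}\le1/Q$. So the thinning step (11) restricts $a_1$ to at most $k/2$ points at cost $O(\tau^2/Q)$. Exchanging $S_1$ and $S_2$ does the same for $a_2$.

There are $O(\log Q)$ levels, and their failure probabilities sum to less than $L^{-10}$. At the end, $\|a_2\|_2\le\mu/Q^2\le1/Q$. By (F1), the original value is at most $C\tau^2Q^{-1}\log Q\le CQ^{-1}\log^4L$. ∎

## 5 Supporting lemmas

**Lemma 4.** *Let $S$ be a random set of density $\epsilon$, let $q\ge2$ be an integer, and let $\mathcal F$ be a fixed finite family with $\|f\|_{L^2}\le1$. With probability at least $1-4|\mathcal F|q^{-k}$, each $f\in\mathcal F$ has a set $U_f$ of at most $k$ points with the following property. Restricting any $a\in\mathbb B(S)$ to $U_f$ changes $\int\hat a\,\overline f$ by at most $q\sqrt\epsilon$.*

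*Proof.* The function $F(V)=\sum_{s\in V}|\check f(s)|^2$ has $\mathbb EF(S)\le\epsilon$. By Markov's inequality, Proposition 2 applies with $t=q\epsilon$. Finish with Parseval's identity, Cauchy–Schwarz and a union bound. ∎

**Lemma 5.** *Let $A$ be an $L\times L$ matrix with $\|A\|\le1$ and $|A_{st}|\le\xi$. Let $V,W$ be independent random sets of density $\epsilon\le\xi^2$. Let $2\le q\le L$ and $k\ge1$ be integers. With probability at least $1-9q^{-k}$, there is a set $U$ with $|U|\le2k$ and*
$$\|A_{V,\,W\setminus U}\|\le Cq\xi\log L .$$

*Proof.* Let $F_1(V)=\max_t\sum_{s\in V}|A_{st}|^2$. By the scalar Chernoff bound, $F_1(V)\le B:=C\xi^2\log L$ with probability at least $1-1/L$. By Proposition 2, except with probability $4q^{-k}$, deleting at most $k$ rows brings $F_1$ down to $qB$.

The deleted rows have total squared norm at most $k$. Call a column *heavy* if its squared norm on $V$ exceeds $2qB$. There are then at most $k/(qB)$ heavy columns. Condition on $V$. By (7), $W$ contains fewer than $k$ of them, except with probability $q^{-k}$.

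Let $F_2(W)$ be the squared operator norm of the submatrix with rows $V$ and the non-heavy columns in $W$. It is the norm of a sum of independent positive semidefinite matrices, each of norm at most $2qB$, and the mean of the sum has norm at most $\epsilon$. Proposition 3 gives $F_2(W)\le CqB\log L$ with probability at least $1-1/L$.

The function $F_2$ is monotone and subadditive. By Proposition 2, except with probability $4q^{-k}$, deleting at most $k$ further columns leaves squared norm at most $Cq^2B\log L$. ∎
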